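# Large deviations of estimators and tests for increasing odds rate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lando, Arab and Oliveira introduced an estimator of an increasing odds rate (IOR) distribution and two consistent tests of the IOR hypothesis. We ask how small the $p$-values of these tests can become. They decay only like $1/n$: under fixed alternatives, $n$ times the $p$-value converges almost surely to an explicit positive constant. Hence the sample size needed at level $\alpha$ is proportional to $1/\alpha$. This follows from exact tail asymptotics, which also show that the log-logistic distribution is asymptotically least favourable for their Kolmogorov–Smirnov test at small levels, although the exact stochastic ordering fails for every $n\geq2$. We then give a trimming rule, free of tuning parameters, whose test is valid for every $n$ and has the optimal sample size order $\log(1/\alpha)$. The trimmed estimator satisfies a Dvoretzky–Kiefer–Wolfowitz inequality. Its asymptotic mean squared error is never larger than that of the original estimator, and is strictly smaller at the log-logistic distribution.

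**Keywords:** Bahadur slope, heavy tails, least favourable distribution, odds, total time on test, trimming

## 1. Introduction

A shape restriction on a lifetime distribution is useful only if it can be checked against the data. Consistency of a test says that evidence against a false restriction eventually accumulates, but it does not say how fast. Usually the $p$-value decreases exponentially in the sample size, and tests are compared through the exponent (Bahadur, 1967). This is what happens for total time on test procedures for the increasing hazard rate hypothesis (Tenga and Santner, 1984), whose reference distribution is exponential.

The *increasing odds rate* (IOR) family, studied by Lando et al. (2022a), replaces the exponential by a log-logistic distribution with infinite mean. Using a generalized total time on test transform (Barlow and van Zwet, 1970), Lando et al. (2022b) constructed a consistent IOR estimator $\widetilde{\mathbb F}_n$ and two consistent tests, KT and KS, which need no restriction of the domain. They proved that the log-logistic distribution is least favourable for KT, and left the same property for KS to numerical evidence. Other consistent tests, based on expected order statistics, have since been proposed by Lando and Benjrada (2025). To our knowledge, the rate at which KT and KS accumulate evidence has not been considered.

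In Section 3 we show that the worst-case null probabilities of $\mathrm{KT}\geq d$ and $\mathrm{KS}\geq d$ are asymptotic to
$$\frac{1-d}{nd}\qquad\text{and}\qquad\frac{(1-d)^2}{4nd},$$
respectively. Both events are caused by the largest observation. This is the "one big jump" mechanism known for heavy-tailed sums (Nagaev, 1979). The main difficulty is to control KS over the whole IOR family, since it is not monotone in the convex transform order. In Section 4 we deduce that both tests have zero Bahadur slope, find their exact sample size requirements, and determine the size of the KS test at small levels.

In Section 5 we remove the defect by discarding a data-dependent number of observations. Trimming about $\log(1/\alpha)$ observations is a known device in mean estimation (Lugosi and Mendelson, 2021), and our selection rule is in the spirit of Lepskii (1990). Exponential $p$-values could also be obtained from the minimum distance to the null family, as in the dip test of Hartigan and Hartigan (1985). The trimmed procedures achieve this while remaining equivalent to KT and $\widetilde{\mathbb F}_n$ at the scale $n^{-1/2}$. Comparing the two estimators reveals an extra first-order term in the mean squared error (MSE) of $\widetilde{\mathbb F}_n$.

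## 2. The IOR family and its empirical transform

Monotonicity is meant in the weak sense, $\|\cdot\|$ is the uniform norm, and GCM stands for greatest convex minorant. All cumulative distribution functions (CDFs) vanish at $0$. Let $L(x)=x/(1+x)$. The family $\mathcal F_{IOR}$ consists of the CDFs $F$ whose odds function $F/(1-F)$, with values in $[0,\infty]$, is convex.

We observe an ordered sample $X_{(1)}<\dots<X_{(n)}$, $n\ge2$, from a continuous CDF $F$, with empirical CDF $\mathbb F_n$, and we set $X_{(0)}=0$. The symbol $\sup_{\mathcal H_0}$ denotes the supremum over continuous $F\in\mathcal F_{IOR}$. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form $P(\|\mathbb F_n-F\|\geq d)\le2e^{-2nd^2}$ (Massart, 1990).

Put
$$p_j=\frac jn,\qquad w_j=(1-p_{j-1})^2,\qquad Z_n(x)=\int_0^x(1-\mathbb F_n(u))^2\,du,\qquad t_j=Z_n(X_{(j)}),$$
so that $t_j-t_{j-1}=w_j(X_{(j)}-X_{(j-1)})$. For $0\le k<n$, let $C_k$ be the GCM of the points $(t_j,p_j)$, $0\le j\le n-k$, and let $\lambda_j^k$ be its slope on $(t_{j-1},t_j)$. The gaps $g_j^k=p_j-C_k(t_j)$ satisfy
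$$g_j^k=\max_{\substack{i\le j\le l\le n-k\\ i<l}}\left\{p_j-p_i-(p_l-p_i)\frac{t_j-t_i}{t_l-t_i}\right\}.\tag{1}$$

Let $\widetilde\Lambda_{n,k}$ be the continuous function on $[0,X_{(n-k)}]$ that vanishes at $0$ and has slope $\lambda_j^k$ on $(X_{(j-1)},X_{(j)})$. Define $\widetilde{\mathbb F}_{n,k}=L\circ\widetilde\Lambda_{n,k}$ on $[0,X_{(n-k)})$, and $\widetilde{\mathbb F}_{n,k}=1$ from $X_{(n-k)}$ onwards. This CDF is IOR. Finally, put $\mathrm{KT}_k=\max_jg_j^k$. The objects of Lando et al. (2022b) are
$$\widetilde{\mathbb F}_n=\widetilde{\mathbb F}_{n,0},\qquad \mathrm{KT}=\mathrm{KT}_0,\qquad \mathrm{KS}=\|\widetilde{\mathbb F}_n-\mathbb F_n\|.$$
All $p$-values are computed under $L$, and a test rejects when its $p$-value is at most $\alpha$.

If $F$ is IOR, then $\tau=F^{-1}\circ L$, with $\tau(0)=0$, is concave. We couple all null samples by setting $X_{(j)}=\tau(Y_{(j)})$, where $Y$ is a sample from $L$. The first part of the next lemma is the argument behind Theorem 3 of Lando et al. (2022b), which goes back to Tenga and Santner (1984).

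**Lemma 1.**

1. *Under the coupling, for $i<j<l$, the ratio $(t_l-t_j)/(t_j-t_i)$ is not larger for $X$ than for $Y$. The same holds for every $g_j^k$.*
2. *For any sample, $C_k-C_0$ is nonnegative and increasing on $[0,t_{n-k}]$, so that $\widetilde{\mathbb F}_n\le\widetilde{\mathbb F}_{n,k}$. Moreover, $\lambda_j^0=\min(\lambda_j^1,\lambda_n^0)$ for $j<n$.*

*Proof.* Passing from $Y$ to $X$ multiplies $t_j-t_{j-1}$ by a difference quotient of $\tau$, which decreases in $j$. Together with (1), this gives part 1.

Let $m$ be the last index not exceeding $n-k$ with $g_m^0=0$. We have $C_0\le C_k$, with equality at the contact points of $C_0$, and $C_0$ is affine between such points. Hence $C_k=C_0$ on $[0,t_m]$. On $[t_m,t_{n-k}]$ the difference is convex, nonnegative and initially zero, so it is increasing. When $k=1$, the slope of $C_0$ after $t_m$ is $\lambda_n^0$, which gives the last assertion. ∎

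Write $G_k=C_k\circ Z_n$ and $a=1+1/n$. On $[0,X_{(n-k)})$,
$$d\widetilde\Lambda_{n,k}=\frac{dG_k}{(1-\mathbb F_n)^2},\qquad 1-\mathbb F_n\le a-G_k.\tag{2}$$
Summation by parts gives
$$\widetilde\Lambda_{n,k}(X_{(j)})=\sum_{i\le j}\frac1{nw_i}-\frac{g_j^k}{w_j}+\sum_{i<j}g_i^k\left(\frac1{w_{i+1}}-\frac1{w_i}\right).\tag{3}$$
The first sum is a left Riemann sum of $(1-u)^{-2}$. Thus, for $j<n$,
$$0\le\frac{p_j}{1-p_j}-\sum_{i\le j}\frac1{nw_i}\le\frac1{n(1-p_j)^2}.\tag{4}$$

**Lemma 2.** *For any sample, $\|\widetilde{\mathbb F}_{n,k}-\mathbb F_n\|\le\max(\mathrm{KT}_k+1/n,\ k/n)$. In particular, $\mathrm{KS}\le\mathrm{KT}+1/n$.*

*Proof.* For $x\ge X_{(n-k)}$ the difference is at most $k/n$. Let $x\in[X_{(j-1)},X_{(j)})$ with $j\le n-k$. Integrating (2) gives $1+\widetilde\Lambda_{n,k}(x)\ge1/(a-G_k(x))$, whence
$$\widetilde{\mathbb F}_{n,k}(x)\ge G_k(x)-1/n\ge\mathbb F_n(x)-g_{j-1}^k-1/n.\tag{5}$$
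If $s=1-p_j>0$, then (3) and (4) give $1+\widetilde\Lambda_{n,k}(x)\le(s+\mathrm{KT}_k)/s^2$. Therefore $\widetilde{\mathbb F}_{n,k}(x)\le p_j+\mathrm{KT}_k$. This last inequality is trivial if $s=0$. ∎

We now describe the reference sample. Let $\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent unit exponential variables. We may take $1+Y_{(j)}=\Gamma_{n+1}/\Gamma_{n+1-j}$. The gaps, and the values of the estimators at the order statistics, are scale invariant. After rescaling $Y$ by $n/\Gamma_{n+1}$, they can be computed from
$$t_j-t_{j-1}=\frac{e_{n+1-j}}n,\qquad e_m=m^2\left(\frac1{\Gamma_m}-\frac1{\Gamma_{m+1}}\right).$$
We use this scaling for $Y$ throughout. Set
$$\eta_{n,k}=\frac1n\max_{k<r\le n}\left|\sum_{m=r}^n(e_m-1)\right|.$$
For $Y$, this equals $\max_{j\le n-k}|t_j-p_j|$, so $C_k(t)\ge t-\eta_{n,k}$. By Lemma 1, every coupled null sample satisfies
$$\mathrm{KT}_k\le2\eta_{n,k}.\tag{6}$$

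**Lemma 3.** *There is an absolute constant $A\ge1$ such that $P(\eta_{n,k}>A\sqrt{k/n})\le e^{-k}$ for all $1\le k<n$.*

*Proof.* Let $N_i=(n+1)2^{-i}$, for those $i\ge0$ with $N_i>k$. Bernstein's bound for exponential variables, combined with Doob's maximal inequality, gives
$$P\Big(\max_{m\le N_i}|\Gamma_m-m|>\sqrt{2N_ix}+x\Big)\le2e^{-x}.$$
Take $x=k+i+2$. The threshold is then at most $b_i=2(i+3)\sqrt{kN_i}$. Also, $P(\Gamma_m\le m/20)\le(m/20)^m/m!\le(e/20)^m$. Summing over $i$ and over $m>k$, we find that, with probability at least $1-e^{-k}$,
$$\max_{m\le N_i}|\Gamma_m-m|\le b_i\ \text{ for all }i,\qquad \Gamma_m\ge m/20\ \text{ for all }m>k.$$
On this event, $|1/\Gamma_m-1/m|\le20|\Gamma_m-m|/m^2$ for $m>k$. Now
$$\sum_{m=r}^ne_m=\frac{r^2}{\Gamma_r}+\sum_{m=r+1}^n\frac{2m-1}{\Gamma_m}-\frac{n^2}{\Gamma_{n+1}}.$$
For $r>k$, replacing each $\Gamma_m$ by $m$ changes this expression by at most $40b_0+80\sum_ib_i$, which is bounded by an absolute multiple of $\sqrt{kn}$. The replacement turns $e_m$ into $1-1/(m+1)$, and $\sum_{m\le n}1/(m+1)\le\sqrt n$. ∎

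## 3. Tail behaviour of the IOR estimator

We separate the last spacing from the others by writing
$$y=e_1/n,\qquad \eta=\eta_{n,1}+1/n.$$
The effect of $y$ is described by the functions
$$\psi(p,y)=\frac{p(1-p)y}{1+(1-p)y},\qquad \kappa(y)=\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1}.$$
Direct calculation shows that
$$\psi(L(\xi),y)=L(\xi)-L\Big(\frac\xi{1+y}\Big)\le\kappa(y),\qquad \xi\ge0,\tag{7}$$
with equality at $\xi=\sqrt{1+y}$. The function $\kappa$ is increasing and concave, with inverse $4d/(1-d)^2$.

The next lemma is deterministic. Its second part replaces the stochastic ordering that is missing for KS.

**Lemma 4.**

1. *For the sample $Y$ and $j<n$,*
$$\left|\mathrm{KT}-\frac y{1+y}\right|\le3\eta,\qquad \left|p_j-\widetilde{\mathbb F}_n(Y_{(j)})-\psi(p_j,y)\right|\le\frac{5\eta}{(1-p_j)^2}.$$
2. *For every coupled null sample and every $M\ge4$,*
$$\mathrm{KS}\le(1+8/M)\,\kappa(y)+(M+2)\eta.$$

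*Proof.* For $Y$, the line $\ell(t)=(t-\eta)/(1+y)$ lies below all the points $(t_j,p_j)$. The convex function $C_0-\ell$ is therefore nonnegative. It is at most $2\eta$ at both endpoints, hence everywhere. It follows that
$$|C_0(t_j)-p_j/(1+y)|\le2\eta,\qquad j<n,$$
which gives the bound for KT. Summation by parts and (4) then show that $\widetilde\Lambda_{n,0}(Y_{(j)})$ is within $5\eta/(1-p_j)^2$ of $p_j/((1-p_j)(1+y))$. Since $L$ is 1-Lipschitz, part 1 follows.

Now consider $X$, and fix $1\le j<n$. By Lemma 1, the function $\phi=C_0\circ C_1^{-1}$ on $[0,p_{n-1}]$ has slopes $\min(1,\lambda_n^0/\lambda_i^1)$. Thus it is concave, and $\phi(0)=0$. Put
$$v=C_1(t_j),\qquad \beta=\min(1,\lambda_n^0/\lambda_j^1).$$
Since $\beta v\le\phi(v)\le v$, there is $z\in[0,v]$ with $\phi(v)=z+\beta(v-z)$. By concavity,
$$\phi(u)\le\overline\phi(u):=\min\{u,\ z+\beta(u-z)\},$$
with equality at $0$ and $v$. Using (2) for $k=0$ and $k=1$, and integrating by parts, we obtain
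$$\widetilde\Lambda_{n,0}(X_{(j)})\ge\int_0^v\frac{d\phi(u)}{(a-u)^2}\ge\int_0^v\frac{d\overline\phi(u)}{(a-u)^2}=\frac{1+\beta\xi}{a-z}-\frac1a,\qquad \xi=\frac{v-z}{a-v}.$$
Hence, by (7) and the concavity of $\kappa$,
$$1-\widetilde{\mathbb F}_n(X_{(j)})-(a-v)\le(a-z)\big(L(\xi)-L(\beta\xi)\big)\le\kappa\Big(\frac{(1-z)(1-\beta)}\beta\Big)+\frac1n.$$
On the other hand,
$$\lambda_n^0(t_n-t_{n-1})=1-\phi(p_{n-1})\ge(1-z)(1-\beta),$$
and $\lambda_n^0=\beta\lambda_j^1$ unless $\beta=1$. Since $v\ge p_j-2\eta_{n,1}$ by (6), we conclude that
$$p_j-\widetilde{\mathbb F}_n(X_{(j)})\le\kappa\big(\lambda_j^1(t_n-t_{n-1})\big)+2\eta.\tag{8}$$

Suppose that $\sigma=1-p_j\ge M\eta$. The convexity of $C_1$ and (6) give the first inequality below, and Lemma 1 gives the second:
$$\lambda_j^1(t_{n-1}-t_{j-1})\le\sigma+2\eta,\qquad \frac{t_n-t_{n-1}}{t_{n-1}-t_{j-1}}\le\frac y{\sigma-2\eta}.$$
So the argument of $\kappa$ in (8) is at most $(1+8/M)y$, and the right side of (8) is at most $(1+8/M)\kappa(y)+2\eta$.

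For the remaining $j<n$, compare with the largest index satisfying $1-p_j\ge M\eta$, or with $0$ if there is none. Since $\widetilde{\mathbb F}_n$ is increasing, this adds at most $M\eta$. We have thus bounded $\sup(\mathbb F_n-\widetilde{\mathbb F}_n)$. In the other direction, Lemmas 1 and 2 and (6) give $\widetilde{\mathbb F}_n\le\widetilde{\mathbb F}_{n,1}\le\mathbb F_n+2\eta$. ∎

**Theorem 5.** *Let $d_n\sqrt{n/\log n}\to\infty$ and $\limsup d_n<1$. Then*
$$\sup_{\mathcal H_0}P_F(\mathrm{KT}\ge d_n)=P_L(\mathrm{KT}\ge d_n)\sim\frac{1-d_n}{nd_n},$$
$$\sup_{\mathcal H_0}P_F(\mathrm{KS}\ge d_n)\sim P_L(\mathrm{KS}\ge d_n)\sim\frac{(1-d_n)^2}{4nd_n}.$$
*The second line also holds with $\|\widetilde{\mathbb F}_n-F\|$ in place of $\mathrm{KS}$.*

*Proof.* The ratio $\Gamma_1/\Gamma_2$ is uniform and independent of $\Gamma_2,\Gamma_3,\dots$. Therefore
$$P(e_1\ge z\mid\Gamma_2,\Gamma_3,\dots)=\frac1{1+z\Gamma_2}.\tag{9}$$
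Since $\mathbb E(1/\Gamma_2)=1$, monotone convergence gives $zP(e_1\ge z)\to1$ as $z\to\infty$. That is,
$$P(y\ge u)\sim\frac1{nu}\quad\text{as }nu\to\infty.\tag{10}$$

Next, take $k=\lceil2\log n\rceil$. As $\sum_{m=2}^ke_m\le k^2/\Gamma_2$, we have $\eta\le\eta_{n,k}+(k+k^2/\Gamma_2)/n$. Lemma 3 and the bound $P(\Gamma_2\le u)\le u^2$ imply that, for each fixed $\theta>0$ and large $n$,
$$P(\eta>\theta d_n)\le\frac1{n^2}+\Big(\frac{2k^2}{n\theta d_n}\Big)^2=o\Big(\frac1{nd_n}\Big).\tag{11}$$
We may therefore work on the event $\eta\le\theta d_n$.

On this event, under $L$, KT is within $3\theta d_n$ of $y/(1+y)$. Applying (10) and letting $\theta\to0$ gives the asymptotics for KT. The equality with the supremum follows from Lemma 1.

For KS, take $M=\theta^{-1/2}$ in Lemma 4, with $\theta\le1/16$. For every null $F$, the event $\mathrm{KS}\ge d_n$ forces
$$\kappa(y)\ge d_n\,\frac{1-\sqrt\theta-2\theta}{1+8\sqrt\theta}.$$
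By (10), letting $\theta\to0$, this gives the upper bound uniformly in $F$.

For the lower bound, fix a small $\zeta>0$, and set $y_n=\kappa^{-1}((1+\zeta)d_n)$ and $j=\lfloor nL(\sqrt{1+y_n})\rfloor$. Then $p_j$ stays away from $1$, and $\psi(p_j,y_n)=(1+\zeta)d_n-O(1/n)$. Since $\psi$ increases in $y$, Lemma 4 shows that, for small $\theta$ and large $n$, $y\ge y_n$ implies $\mathrm{KS}\ge d_n$ under $L$. Apply (10) and let $\zeta\to0$.

The last assertion follows because $P(\|\mathbb F_n-F\|>\theta d_n)=o(1/n)$, uniformly in $F$, by the DKW inequality. ∎

## 4. Tests of the IOR hypothesis at small levels

### 4.1. The size of the KS test

The stochastic bound that holds for KT is false for KS. Nevertheless, calibrating KS under $L$ is asymptotically exact at small levels.

**Theorem 6.**

1. *For every $n\ge2$, there is a continuous $F\in\mathcal F_{IOR}$ with $P_F(\mathrm{KS}\ge\frac1{n+1})>P_L(\mathrm{KS}\ge\frac1{n+1})$.*
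2. *If $\alpha_n\sqrt{n\log n}\to0$ and $\liminf n\alpha_n>0$, then the KS test of nominal level $\alpha_n$ satisfies $\sup_{\mathcal H_0}P_F(\text{reject})\sim\alpha_n$.*

*Proof.* Shift the sample $Y$ by $\mu>0$, which preserves the IOR property. As $\mu\to\infty$, the probability that $g_1^0=0$ tends to one. In that case $\widetilde{\mathbb F}_n(X_{(1)}-)=1/(n+1)$, so $\mathrm{KS}\ge1/(n+1)$. It therefore suffices to find a nonempty open set of samples with $\mathrm{KS}<1/(n+1)$.

Define $\epsilon_j$ by $n/(1+\widetilde\Lambda_{n,0}(X_{(j)}))=n-j+\epsilon_j$. These quantities are continuous in the sample, and
$$n\,\mathrm{KS}\le\max_{1\le j\le n}\max(|\epsilon_j|,|1-\epsilon_j|).$$
If all the increments $t_j-t_{j-1}$ are equal, then $\epsilon_0=0$ and, with $m=n-j+1$,
$$\frac1{m-1+\epsilon_j}=\frac1{m+\epsilon_{j-1}}+\frac1{m^2}.$$
This recursion maps $[0,1)$ into $[\frac1{m+1},\frac{m+1}{m+2})$. Hence $\epsilon_1=\frac1{n+1}$, and $\epsilon_j\in(\frac1{n+1},\frac n{n+1})$ for $j\ge2$. Shortening the first increment slightly makes $g_1^0>0$, which moves $\epsilon_1$ into the same open interval. This proves part 1.

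For part 2, fix $\zeta\in(0,1)$ and let $d_n^\pm=\kappa\big(1/((1\pm\zeta)n\alpha_n)\big)$. By Theorem 5, both $P_L(\mathrm{KS}\ge d_n^\pm)$ and its supremum over $\mathcal H_0$ are asymptotic to $(1\pm\zeta)\alpha_n$. The rejection region thus eventually lies between $\{\mathrm{KS}\ge d_n^-\}$ and $\{\mathrm{KS}\ge d_n^+\}$. Let $\zeta\to0$. ∎

Theorem 6 does not decide whether the KS test is conservative at a fixed conventional level.

### 4.2. The $p$-values under an alternative

Assume that $F$ is strictly increasing on $\{x\ge0:F(x)<1\}$ and that $\mathbb E\sqrt X<\infty$. This covers all the alternatives simulated by Lando et al. (2022b). Let $Z(x)=\int_0^x(1-F)^2$. Since $\min(x,x')\le\sqrt{xx'}$, we have $Z(\infty)\le(\mathbb E\sqrt X)^2<\infty$.

The function $Z\circ F^{-1}/Z(\infty)$ is an increasing homeomorphism of $[0,1]$. Denote its inverse by $\overline T$, and the GCM of $\overline T$ by $\overline T_{cx}$. Define
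$$g(p)=p-\overline T_{cx}(\overline T^{-1}(p)),\qquad \Psi(p)=\frac p{1-p}-\frac{g(p)}{(1-p)^2}+2\int_0^p\frac{g(u)}{(1-u)^3}\,du,$$
$$d_T=\max_pg(p),\qquad d_S=\sup_{p<1}|p-L(\Psi(p))|.$$
Let $\pi_n^T$ and $\pi_n^S$ be the $p$-values of KT and KS. Fix a target power in $(0,1)$, and let $N_T(\alpha)$ and $N_S(\alpha)$ be the smallest sample sizes from which the level $\alpha$ tests always attain it.

**Theorem 7.** *Under these assumptions, if $F\notin\mathcal F_{IOR}$, then $0<d_S\le d_T<1$ and, almost surely,*
$$n\pi_n^T\longrightarrow\frac{1-d_T}{d_T},\qquad n\pi_n^S\longrightarrow\frac{(1-d_S)^2}{4d_S}.$$
*As $\alpha\to0$, $\alpha N_T(\alpha)$ and $\alpha N_S(\alpha)$ converge to the same two constants.*

*Proof.* For every $x$,
$$\int_x^\infty(1-\mathbb F_n)^2\le\Big(\frac1n\sum_i\sqrt{X_{(i)}}\,\mathbf 1_{X_{(i)}>x}\Big)^2.$$
The strong law and the Glivenko–Cantelli theorem therefore give $\|Z_n-Z\|\to0$, and then $\max_j|t_j/t_n-\overline T^{-1}(p_j)|\to0$, almost surely. Taking the GCM is a contraction in the uniform norm, so $\max_j|g_j^0-g(p_j)|\to0$. In particular, $\mathrm{KT}\to d_T$.

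The function $g$ is continuous, with $0\le g(p)\le p$ and $g(1)=0$, so $d_T<1$. If $d_T$ were zero, $\overline T$ would be convex. Differentiating $F=\overline T(Z/Z(\infty))$ would then show that the odds function has an increasing derivative. Hence $d_T>0$.

By (3), $\widetilde\Lambda_{n,0}(X_{(j)})-\Psi(p_j)\to0$ uniformly over $p_j\le1-\epsilon$, for every $\epsilon>0$. Where $\mathbb F_n>1-\epsilon$, (5) gives
$$-\epsilon\le\mathbb F_n-\widetilde{\mathbb F}_n\le\max_{p_j>1-\epsilon}g_j^0+1/n.$$
Since $g(1)=0$, it follows that $\mathrm{KS}\to d_S$. Lemma 2 gives $d_S\le d_T$. If $d_S$ were zero, we would have
$$g(p)=2(1-p)^2\int_0^p\frac{g(u)}{(1-u)^3}\,du\le\big(1-(1-p)^2\big)d_T$$
for all $p<1$, which fails at a maximiser of $g$.

The limits of the $p$-values now follow by applying Theorem 5 along each realisation. Finally, suppose that $n\pi_n\to c\in(0,\infty)$ almost surely. As $\alpha\to0$, the power tends to one uniformly over $n\ge(1+\epsilon)c/\alpha$, and tends to zero at $n=\lfloor(1-\epsilon)c/\alpha\rfloor$. This gives the last assertion. ∎

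Thus, at small levels, dividing $\alpha$ by ten multiplies the required sample size by ten. The effect is also present in finite samples. Let $W=\sum_{m=2}^ne_m$. Under $L$, (1) gives $\mathrm{KT}\ge e_1/(e_1+W)-1/n$. Moreover, $\mathbb E(\Gamma_2W)=\sum_{m=2}^n2m/(m+1)\le2n$. By (9) and Jensen's inequality,
$$P_L(\mathrm{KT}\ge d)\ge\frac{1-d-1/n}{2nd+3}\qquad\text{for all }n\ge2,\ 0<d<1-1/n.$$
For example, with $n=100$, no value of KT below $0.32$ is significant at level $0.01$.

Although both Bahadur slopes vanish, the relative efficiency of the two tests is well defined:
$$\lim_{\alpha\to0}\frac{N_T(\alpha)}{N_S(\alpha)}=\frac{4d_S(1-d_T)}{d_T(1-d_S)^2}\le\frac4{1-d_T}.\tag{12}$$
For a lower bound, suppose that $g=0$ on $[b,1]$ and $d_S<1-b$. The function $D(p)=(1-p)^2\big(\frac p{1-p}-\Psi(p)\big)$ satisfies $|D|\le(1-b)d_S/(1-b-d_S)$ on $[0,b]$. Differentiating $g-D$ shows that $g(p)=D(p)+2\int_0^pD(u)(1-u)^{-1}du$. Subtracting half of the same identity at $b$ yields
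$$d_T\le\frac{(1-b)d_S}{1-b-d_S}\Big(\frac32+\log\frac1{1-b}\Big).$$
Since $3/2+\log10<4$, the ratio (12) exceeds one for all sufficiently small departures with $b\le0.9$. This gives some theoretical support to the advantage of KS reported by Lando et al. (2022b).

## 5. A trimmed estimator and test

By Lemma 3, discarding $k$ observations gives deviations of order $\sqrt{k/n}$ with probability at least $1-e^{-k}$. This suggests balancing $\mathrm{KT}_k$ against $\sqrt{k/n}$. Define
$$\mathrm{KT}^*=\min_{0\le k<n}\max\big(\mathrm{KT}_k,\sqrt{k/n}\big),\qquad \mathbb F_n^*=\widetilde{\mathbb F}_{n,\hat k},$$
where $\hat k$ is the smallest minimiser. Let $\pi_n^*$ be the $p$-value of $\mathrm{KT}^*$.

### 5.1. Exponential bounds

Let $\rho(F)=\inf_{H\in\mathcal F_{IOR}}\|F-H\|$. This is positive for every $F\notin\mathcal F_{IOR}$, because convexity is preserved under pointwise limits. The next theorem requires no moment assumption.

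**Theorem 8.** *There are absolute constants $c_1,c_2,c_3>0$ with the following properties.*

1. *For every $n$, $L$ is least favourable for $\mathrm{KT}^*$. For every continuous $F\in\mathcal F_{IOR}$ and $d>0$,*
$$P_F(\mathrm{KT}^*\ge d)\le5e^{-c_1nd^2},\qquad P_F(\|\mathbb F_n^*-F\|\ge d)\le5e^{-c_1nd^2}.$$
2. *For every continuous $F\notin\mathcal F_{IOR}$, $\limsup n^{-1}\log\pi_n^*\le-c_1\rho(F)^2$ almost surely. For $\alpha\le1/2$, the level $\alpha$ test has power at least $1-\alpha$ whenever $n\ge c_2\log(1/\alpha)/\rho(F)^2$.*
3. *For every $r\in(0,1/80]$ there is a continuous $F$ with $\rho(F)\ge r$ against which any test of level $\alpha\le1/16$ needs $n\ge c_3\log(1/\alpha)/r^2$ to have power $1/2$.*

*Proof.* Least favourability follows from Lemma 1. By (6) and Lemma 3, $P_F(\mathrm{KT}^*>2A\sqrt{k/n})\le e^{-k}$ under $\mathcal H_0$ for $0\le k<n$. For $d\le1$, the choice $k=\lceil nd^2/(4A^2)\rceil-1$ gives
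$$P_F(\mathrm{KT}^*\ge d)\le e^{1-nd^2/(4A^2)}.$$
Next, $\mathrm{KT}_{\hat k}\le\mathrm{KT}^*$ and $\hat k/n\le(\mathrm{KT}^*)^2\le\mathrm{KT}^*$. Lemma 2 therefore gives $\|\mathbb F_n^*-\mathbb F_n\|\le\mathrm{KT}^*+1/n$. For any continuous $F$ we have $\|\mathbb F_n-F\|\ge1/(2n)$, so
$$\rho(F)\le\|\mathbb F_n^*-F\|\le\mathrm{KT}^*+3\|\mathbb F_n-F\|.\tag{13}$$
With the DKW inequality, this completes part 1.

By (13), $\liminf\mathrm{KT}^*\ge\rho(F)$ almost surely. Also, $\mathrm{KT}^*\ge\rho(F)/2$ with probability at least $1-2e^{-n\rho(F)^2/18}$. Since $\pi_n^*\le5e^{-c_1n(\mathrm{KT}^*)^2}$, part 2 follows.

For part 3, put $\delta=20r\le1/4$. Let $F$ have density $(1+\delta)L'$ on $[0,1]$ and $(1-\delta)L'$ on $(1,\infty)$. If $\|H-F\|\le r$, then
$$\frac{H(1)}{1-H(1)}\ge\frac{1+0.9\delta}{1-0.9\delta}>\frac{1+0.4\delta}{1-1.2\delta}\ge\frac13\,\frac{H(3)}{1-H(3)},$$
so $H$ is not IOR. Hence $\rho(F)\ge r$. The Kullback–Leibler divergence of $F$ from $L$ is at most $\delta^2$. By the data processing inequality, a test with level $\alpha$ and power at least $1/2$ must satisfy $n\delta^2\ge\frac12\log(1/\alpha)-\log2\ge\frac14\log(1/\alpha)$. ∎

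### 5.2. Comparison with the untrimmed procedures

Trimming does not change the fluctuations of order $n^{-1/2}$. It does change the MSE, because a fixed error that occurs with probability of order $1/n$ contributes to the leading term.

**Theorem 9.** *Let $F\in\mathcal F_{IOR}$ be continuous, and let $p=F(x)\in(0,1)$.*

1. *Both $\sqrt n(\mathrm{KT}-\mathrm{KT}^*)$ and $\sqrt n(\mathbb F_n^*(x)-\widetilde{\mathbb F}_n(x))$ tend to zero in probability under $F$, and hence under contiguous alternatives.*
2. *The quantity $\Delta_n=n\,\mathrm{MSE}(\widetilde{\mathbb F}_n(x))-n\,\mathrm{MSE}(\mathbb F_n^*(x))$ satisfies $\liminf\Delta_n\ge0$. If $F=L$, then $\Delta_n\to p^2(1-p)$.*

*Proof.* Let $K=\lceil\log^2n\rceil$ and $h=g_{n-K}^0$. Put $B=\sum_{m\le K}e_m\le K^2/\Gamma_1$ and $S_i=\sum_{m=K+1}^{K+i}e_m$. By (1) and Lemma 1,
$$nh\le\max_{1\le i\le n-K}\frac{iB}{S_i+B}.$$
Apply Lemma 3 with sample size $K+i$. With probability at least $1-ne^{-K}$, we have $|S_i-i|\le A\sqrt{K(K+i)}$ for all these $i$. In that case $S_i\ge i/2$ whenever $i\ge8A^2K$, so $nh\le8A^2K+2K^2/\Gamma_1$. Also, $P(\hat k>K)\le5e^{-c_1K}$ by Theorem 8. Thus, outside an event of probability $O(n^{-1/4}\log^4n)$,
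$$\hat k\le K,\qquad h+K/n\le n^{-3/4},\qquad 1-\mathbb F_n(x)\ge(1-p)/2.$$

When these inequalities hold, Lemma 1 gives $0\le C_{\hat k}-C_0\le C_K-C_0\le h$ on $[0,t_{n-K}]$. Moreover, $g_j^0\le h+K/n$ for $j>n-K$. Write $R_n=\mathbb F_n^*(x)-\widetilde{\mathbb F}_n(x)$, which is always nonnegative. Using (2), we obtain, for large $n$,
$$0\le\mathrm{KT}-\mathrm{KT}^*\le n^{-3/4},\qquad R_n\le4(1-p)^{-2}n^{-3/4}.\tag{14}$$
This proves part 1.

For part 2, write
$$n\,\mathbb ER_n^2=\int_0^12u\,nP(R_n>u)\,du.\tag{15}$$
By (14), the range $u\le n^{-1/2}\log n$ contributes $O(n^{-1/2}+n^{-1/4}\log^6n)$. On the remaining range the integrand is bounded uniformly in $n$. This follows from $R_n\le2\mathrm{KT}+2/n$, a consequence of Lemma 2, and from Theorem 5, which holds along every admissible sequence. Hence $\sqrt nR_n$ is bounded in $L^2$.

Let $V_n=\mathbb F_n^*(x)-F(x)$. By Theorem 8, $nV_n^2$ is uniformly integrable. For every $\epsilon>0$,
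$$n\,\mathbb E|V_nR_n|\le\epsilon\sqrt n\,\mathbb E|V_n|+(n\,\mathbb ER_n^2)^{1/2}\big(\mathbb E[nV_n^2\mathbf 1_{\sqrt nR_n>\epsilon}]\big)^{1/2}.$$
By part 1, it follows that $n\,\mathbb E(V_nR_n)\to0$. Therefore $\Delta_n=n\,\mathbb ER_n^2+o(1)$, which gives $\liminf\Delta_n\ge0$.

Finally, let $F=L$. By (11), the DKW inequality and Theorem 8, each of $\eta$, $\|\mathbb F_n-L\|$ and $|V_n|$ exceeds a fixed positive number with probability $o(1/n)$. Apply part 1 of Lemma 4 at the two order statistics adjacent to $x$. This gives $P(|R_n-\psi(p,y)|>\epsilon)=o(1/n)$ for every $\epsilon>0$. Solving $\psi(p,y)=u$ for $y$ and using (10), we find
$$nP(R_n>u)\longrightarrow\frac{(1-p)(p-u)_+}u,\qquad u>0.$$
Dominated convergence in (15) yields $\Delta_n\to\int_0^p2(1-p)(p-u)\,du=p^2(1-p)$. ∎

Since $\mathrm{MSE}(\mathbb F_n(x))=p(1-p)/n$, the amount saved at $L$ is asymptotically a fraction $p$ of the entire MSE of the empirical CDF. At the median it is one half. This is consistent with the simulations of Lando et al. (2022b), in which $\mathbb F_n$ outperformed $\widetilde{\mathbb F}_n$ near the median of $L$.

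## References

Bahadur, R.R., 1967. Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* 38, 303–324.

Barlow, R.E., van Zwet, W.R., 1970. Asymptotic properties of isotonic estimators for the generalized failure rate function. Part 1: strong consistency. In: Puri, M.L. (Ed.), *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Hartigan, J.A., Hartigan, P.M., 1985. The dip test of unimodality. *Ann. Statist.* 13, 70–84.

Lando, T., Arab, I., Oliveira, P.E., 2022a. Properties of increasing odds rate distributions with a statistical application. *J. Statist. Plann. Inference* 221.

Lando, T., Arab, I., Oliveira, P.E., 2022b. Nonparametric inference about increasing odds rate distributions. arXiv:2212.05156.

Lando, T., Benjrada, M.E.-S., 2025. A new class of tests for convex-ordered families based on expected order statistics. arXiv:2501.14075.

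Lepskii, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lugosi, G., Mendelson, S., 2021. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 393–410.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Nagaev, S.V., 1979. Large deviations of sums of independent random variables. *Ann. Probab.* 7, 745–789.

Tenga, R., Santner, T.J., 1984. Testing goodness of fit to the increasing failure rate family. *Naval Res. Logist. Quart.* 31, 617–630.
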